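# Stable set formulations whose split and {0,1/2}-Chvátal closures coincide

Claude

*Autonomous unpublished manuscript*

**Abstract**

Campêlo and Cornuéjols proved that the $\{0,1/2\}$-Chvátal, Chvátal and split closures of the edge formulation of the stable set problem coincide. We prove a converse. We consider convex formulations that imply the edge inequalities and are compatible with graph homomorphisms, vertices of value zero and pendant vertices. Examples are the clique formulation, the odd cycle formulation and the theta body. In this class, the three closures coincide on all graphs only for the edge formulation and for the stable set polytope itself. Suppose moreover that a formulation in the class implies a facet missed by the edge formulation, but is not exact on all graphs. Then, in the worst case over $n$-vertex graphs, it takes $\Theta(n^2)$ rounds of Chvátal cuts to imply one round of split cuts.

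## 1 Introduction

Let $G=(V,E)$ be a simple graph. We identify its stable sets with their incidence vectors and write $\mathrm{STAB}(G)$ for their convex hull. The *edge formulation* is

$$\mathrm{FRAC}(G)=\{x\in[0,1]^V:\ x_u+x_v\le 1,\ uv\in E\}.$$

Campêlo and Cornuéjols [2] showed that its $\{0,1/2\}$-Chvátal closure, its Chvátal closure, its split closure and the intersection of its corner polyhedra are all described by the odd cycle inequalities. For general integer programs the Chvátal and split closures differ [5]. Since the edge formulation is weak, one would like to have the theorem of [2] for a stronger starting point, for instance one with clique inequalities. We show that this is impossible within a broad class of formulations.

For a compact convex set $K\subseteq[0,1]^n$, we use four closures.

- $Z(K)$ consists of the points of $K$ that satisfy $cx\le\beta$ whenever $(c,\beta)$ is integral and $cx\le\beta+1/2$ is valid for $K$. We call it the $\{0,1/2\}$-Chvátal closure. It is contained in the $\{0,1/2\}$-closure [3] of every integral system describing $K$, so our negative results hold for every such system.
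- The Chvátal closure $\mathrm{Ch}(K)$ consists of the points of $K$ that satisfy $cx\le\lfloor\max_{y\in K}cy\rfloor$ for all integral $c$. Its $t$-th iterate is $\mathrm{Ch}^t(K)$.
- The split closure $\mathrm{Sp}(K)$ is the intersection, over all integral $(\pi,\pi_0)$, of the sets $\mathrm{conv}\{x\in K:\pi x\le\pi_0\text{ or }\pi x\ge\pi_0+1\}$.
- The lift-and-project closure $L(K)$ is the intersection of the sets $\mathrm{conv}\{x\in K: x_j\in\{0,1\}\}$, $j=1,\dots,n$.

Thus $\mathrm{Sp}(K)\subseteq\mathrm{Ch}(K)\subseteq Z(K)$ and $\mathrm{Sp}(K)\subseteq L(K)$.

By a *formulation* we mean a map $R$ that assigns to every graph $G$ a compact convex set with $\mathrm{STAB}(G)\subseteq R(G)\subseteq\mathrm{FRAC}(G)$, subject to three conditions.

**(F1)** If $\varphi:G\to H$ is a graph homomorphism and $p\in R(H)$, then $p\circ\varphi\in R(G)$.

**(F2)** If $p\in R(G-v)$, then its extension by $p_v=0$ is in $R(G)$.

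**(F3)** If $u$ is the only neighbor of $v$ and $p\in R(G-v)$, then its extension by $p_v=1-p_u$ is in $R(G)$.

We do not assume that $R(G)$ is a polytope or that it is tractable. A facet-defining inequality of $\mathrm{STAB}(G)$ is *non-trivial* if it is not valid for $\mathrm{FRAC}(G)$.

**Theorem 1.** *A formulation $R$ satisfies $Z(R(G))=\mathrm{Sp}(R(G))$ for all graphs $G$ if and only if $R=\mathrm{FRAC}$ or $R=\mathrm{STAB}$.*

For formulations that imply a non-trivial facet, the failure is much larger.

**Theorem 2.** *There is an absolute constant $\kappa>0$ with the following property. Let $R\neq\mathrm{STAB}$ be a formulation that implies a non-trivial facet for at least one graph. For every $n\ge n_0(R)$, some graph $G$ with at most $n$ vertices satisfies*

$$\mathrm{Ch}^{\lfloor\kappa n^2\rfloor}(R(G))\not\subseteq L(R(G)),\quad\text{and hence}\quad \mathrm{Ch}^{\lfloor\kappa n^2\rfloor}(R(G))\not\subseteq \mathrm{Sp}(R(G)).$$

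Theorem 2 applies to the clique formulation, the odd cycle formulation, their intersection and the theta body. The order $n^2$ is optimal: Del Pia [6] proved that every compact convex subset of $[0,1]^n$ reaches its integer hull after $O(n^2)$ Chvátal rounds.

Theorem 1 is modeled on a result of Rodríguez-Heck, Stickler, Walter and Weltge [11]. Under different conditions, they showed that FRAC and STAB are the only linear formulations with the persistency property. Chvátal, Cook and Hartmann [4] gave lower bounds on the Chvátal rank of stable set relaxations, none exceeding $n$. Rothvoß and Sanità [12] obtained rank $\Omega(n^2)$ by adding one fractional point to a knapsack polytope. One split removes that point, so a quadratic gap for specially constructed polytopes is implicit in their work. We use their method of following a point along a segment. The difficulty here is that $R$ is not ours to choose, and it may lie arbitrarily close to STAB.

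Section 2 gives two basic properties of formulations. Section 3 treats the formulations that miss the triangle inequality. For the others, Section 4 constructs a graph and a split cut, and Section 5 bounds the progress of Chvátal cuts and completes the proofs.

## 2 The structure of a formulation

Fix a formulation $R$. By (F1), restricting a point of $R(G)$ to a subgraph $H$ gives a point of $R(H)$.

A *substitution* from $H$ to $G$ is a map $\psi:\mathbb R^{V(H)}\to\mathbb R^{V(G)}$ that sends stable sets to stable sets, and each of whose coordinates is one of the functions $0$, $1$, $p_u$, $1-p_u$.

**Lemma 1.** *Every substitution from $H$ to $G$ maps $R(H)$ into $R(G)$.*

*Proof:* Form $H^+$ from $H$ by attaching a pendant vertex to each vertex and adding a disjoint edge. Given $p\in R(H)$, put $1-p_u$ on the pendant vertex at $u$, and $0$ and $1$ on the ends of the new edge. By (F2) and (F3), this is a point of $R(H^+)$.

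Let $G'$ be the subgraph of $G$ induced by the coordinates of $\psi$ that are not identically zero. Evaluate $\psi$ on the stable sets with at most two vertices. This shows that each edge of $G'$ joins coordinates $p_u$ and $1-p_u$, or coordinates $p_u$ and $p_{u'}$ with $uu'\in E(H)$. So the coordinates define a homomorphism $G'\to H^+$. Apply (F1), and then (F2). □

Conversely, (F1)–(F3) are special cases of Lemma 1. Substitutions are affine with integer coefficients, so integral inequalities and disjunctions pull back to integral ones. Therefore applying $Z$, $\mathrm{Ch}$ or $\mathrm{Sp}$ to a formulation gives a formulation. So does intersecting two formulations. In particular, the odd cycle relaxation $\mathrm{Ch}(\mathrm{FRAC})$ is a formulation.

The clique relaxation is a formulation because homomorphisms are injective on cliques. The theta body [7] consists of the $x$ for which there are a unit vector $e$ and vectors $w_u$ with $e\cdot w_u=\|w_u\|^2=x_u$, and with $w_u\cdot w_v=0$ on edges. For it, (F1)–(F3) follow by using the vectors $w_{\varphi(u)}$, $0$ and $e-w_u$. Each level of the Sherali–Adams and Lasserre hierarchies over FRAC (see [8]) is a formulation too, since substitutions preserve FRAC and do not raise the degree of a polynomial.

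The next lemma shows that every non-trivial facet contains a copy of the triangle inequality. It uses the majority operation, familiar from the study of 2-satisfiability.

**Lemma 2.** *If $R$ implies a non-trivial facet for some graph, then $R(K_3)=\mathrm{STAB}(K_3)$.*

*Proof:* Let $ax\le b$ be a non-trivial facet valid for $R(G)$, and let $\mathcal F$ be the family of stable sets on it. Non-triviality implies that $a$ has at least three non-zero entries. Hence no coordinate is constant on $\mathcal F$, and no two coordinates are equal or complementary on $\mathcal F$.

Suppose that $\mathcal F$ is closed under the coordinatewise majority of three vectors. Complement some coordinates so that the family contains $\emptyset$. It is then closed under intersection. Let $M_u$ be its smallest member containing $u$. Since no two coordinates agree on the family, the relation $u'\in M_u$ is a partial order. So the vectors $M_u$ are linearly independent. Together with $\emptyset$ they affinely span the whole space, a contradiction.

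Thus some $S_1,S_2,S_3\in\mathcal F$ have a majority $M\notin\mathcal F$. The set $M$ is stable, so $aM<b$. The vectors $S_i-M$ have disjoint supports, so $\psi(p)=M+\sum_{i=1}^3p_i(S_i-M)$ is a substitution from $K_3$ to $G$. For $p\in R(K_3)$, Lemma 1 gives

$$b\ge a\psi(p)=aM+(b-aM)(p_1+p_2+p_3).$$

Therefore $p_1+p_2+p_3\le1$. □

## 3 The {0,1/2}-Chvátal closure

Throughout this section we assume that

$$R(K_3)\ne\mathrm{STAB}(K_3)\qquad\text{and}\qquad Z(R(G))\subseteq L(R(G))\ \text{ for all } G. \tag{1}$$

We will deduce that $R=\mathrm{FRAC}$, by forcing more and more fractional points into $R$. By symmetry and convexity, $\tau\mathbf 1\in R(K_3)$ for some $\tau\in(1/3,1/2]$. Fix an odd integer $k$ with $k(3\tau-1)>2$.

Let $D$ be a set of edges of $G$, each with a fixed orientation. Form $G^D$ by replacing each $(u,v)\in D$ with a path of length $k$. The *lift* $\tilde x$ of $x\in\mathbb R^{V(G)}$ gives the inner vertices of this path, starting from $u$, the values $1-x_u,x_u,\dots,1-x_u,x_u$. Define

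$$R(G,D)=\{x:\tilde x\in R(G^D)\}.$$

This convex set lies between $\mathrm{STAB}(G)$ and $\mathrm{FRAC}(G)$. We write $\chi^U$ for the incidence vector of a set $U$, and $e_u$ for a unit vector.

**Lemma 3.** *Let $z$ be adjacent to all other vertices of $G$, and write the points of $K=R(G,D)$ as $(x,x_z)$. Suppose that a vector $p$ satisfies the following.*

*(i) $(\lambda p,1-\lambda)\in K$ for some $\lambda\in(0,1]$.*

*(ii) $cp\le\beta$ whenever $(c,\beta)$ is integral and $cx+\beta x_z\le\beta+1/2$ is valid for $K$.*

*Then $(p,0)\in K$.*

*Proof:* Let $y$ be the midpoint of $e_z$ and the point in (i). Consider a valid inequality $cx+\gamma x_z\le\beta+1/2$ with $c,\gamma,\beta$ integral. Since $e_z\in K$, we have $\gamma\le\beta$. If $\gamma=\beta$, the left-hand side at $y$ is at most $\beta$ by (ii). Otherwise it is at most $\frac12(\beta-1)+\frac12(\beta+\frac12)<\beta$. So $y\in Z(K)$.

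The lift is affine with integer coefficients, so $\tilde y\in Z(R(G^D))$. By (1),

$$\tilde y=\tfrac\lambda2\,y^0+(1-\tfrac\lambda2)\,y^1,\qquad y^i\in R(G^D),\quad y^i_z=i.$$

Lifts are characterized by equality in the first $k-1$ edge inequalities of each path. Hence $y^0$ and $y^1$ are lifts of points of $K$. The only point of $K$ with $x_z=1$ is $e_z$, so $y^0$ is the lift of $(p,0)$. □

We apply Lemma 3 three times. Note that in (ii), every stable set of $G-z$ has $c$-weight at most $\beta$. In particular $\beta\ge0$.

**Lemma 4.** *The cycle $C_k$ satisfies $\frac12\mathbf 1\in R(C_k)$.*

*Proof:* Let $G$ be the wheel with rim $C_k$ and hub $z$. Take $D=\emptyset$ and $p=\frac12\mathbf 1$. Deleting a rim vertex $u$ leaves a 3-colorable graph, so $K$ contains the point with $0$ at $u$ and $\tau$ elsewhere. Averaging over $u$ gives $y=(\tau(1-1/k)\mathbf 1,\tau)\in K$. Put

$$\Delta=\tau(1-1/k)-(1-\tau)/2 .$$

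The choice of $k$ gives $k\Delta>1-\tau\ge1/2$. As $\Delta>0$, a convex combination of $y$ and $\tau e_z$ proves (i) with $\lambda=1-\tau$.

If (ii) fails, then $c\mathbf 1\ge2\beta+1$. Each path $C_k-u$ splits into two stable sets, so it has weight at most $2\beta$. Hence $c_u\ge1$ for all $u$. At $y$, the value of $cx+\beta x_z-\beta$ is then at least $\Delta\, c\mathbf 1\ge k\Delta>1/2$, a contradiction. Lemma 3 and restriction to the rim finish the proof. □

Fix $m\ge1$ and let $[m]=\{1,\dots,m\}$. Let $G_1$ be the complete graph on $[m]\cup\{z\}$, and let $D_1$ be its set of edges at $z$.

**Lemma 5.** *For every non-empty $T\subseteq[m]$, the point $p=(\chi^T/|T|,\ 1-1/|T|)$ belongs to $R(G_1,D_1)$.*

*Proof:* If $|T|=1$, then $p$ is a stable set, so let $|T|\ge2$. Form $G_2$ by adding a vertex $z'$ adjacent to all of $G_1$. Let $D_2$ consist of $D_1$ and the edges at $z'$. We apply Lemma 3 to $K=R(G_2,D_2)$ and the vertex $z'$. First we claim that

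$$(\tfrac12\chi^U,\tfrac12)\in K\qquad\text{for all }U\subseteq[m]\cup\{z\}\text{ with }|U\cap[m]|\le2. \tag{2}$$

In the lift of this point, the vertices of value $1/2$ induce a graph made of $U\cup\{z'\}$, at most one undivided edge, paths of length $k$ between these vertices, and pendant paths. Any two vertices of $C_k$, equal or not, are joined by a walk of length exactly $k$. So this graph has a homomorphism to $C_k$. The vertices of value $1$ have only neighbors of value $0$. The lift is therefore the image of $\frac12\mathbf 1\in R(C_k)$ under a substitution, which proves (2).

The point $p$ is a convex combination of the vectors $\chi^U$ in (2), so (i) holds with $\lambda=1/2$.

For (ii), write $c_i^+=\max(c_i,0)$, and let $\alpha$ be the sum of the two largest $c_i^+$ with $i\in T$. Then $c_i^+\le\beta$ for all $i\in[m]\cup\{z\}$, and (2) gives $\alpha+c_z^+\le\beta+1$. If $\alpha\ge2$, then

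$$cp\le\alpha/2+c_z^+\le\alpha-1+c_z^+\le\beta .$$

If $\alpha\le1$, at most one $c_i$ with $i\in T$ is positive, and $cp\le\beta/|T|+\beta(1-1/|T|)=\beta$. Thus $(p,0)\in K$, and we restrict its lift to $G_1^{D_1}$. □

**Lemma 6.** *Under assumption (1), $R=\mathrm{FRAC}$.*

*Proof:* Apply Lemma 3 to $K=R(G_1,D_1)$ and $p=\frac12\mathbf 1$. The midpoint of $(1-1/m)e_z$ and the point of Lemma 5 with $T=[m]$ proves (i), with $\lambda=1/m$.

If (ii) fails, choose an inclusion-minimal $T\subseteq[m]$ with $c\chi^T\ge2\beta+1$. Minimality gives $c_i\ge1$ on $T$, and then $|T|\le2\beta+1$. At the point of Lemma 5,

$$cx+\beta x_z-\beta=\frac{c\chi^T-\beta}{|T|}\ge\frac{\beta+1}{2\beta+1}>\frac12,$$

a contradiction. Hence $(p,0)\in K$, and $\frac12\mathbf 1\in R(K_m)$ for every $m$.

Every vertex of $\mathrm{FRAC}(G)$ is half-integral [9]. It is thus the image of $\frac12\mathbf 1\in R(K_m)$, with $m=|V(G)|$, under a substitution. Lemma 1 and convexity give the result. □

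## 4 The split cut

In this section and in Lemmas 10 and 11 we assume that

$$R(K_3)=\mathrm{STAB}(K_3)\qquad\text{and}\qquad R\neq\mathrm{STAB}. \tag{3}$$

The construction has two ingredients. The first is a sparse linear system that has no approximate integer solutions of intermediate size. It uses an expander to enforce equalities, as in [10], and a counting argument of Gilbert–Varshamov type. For an assignment of values to the unknowns, let $\mathrm{err}$ be the sum, over all equations, of the absolute difference between the two sides.

**Lemma 7.** *There is an absolute constant $\delta\in(0,1)$ such that, for every large even $N$, some system of equations in the unknowns $q_1,\dots,q_N,s_1,\dots,s_N$ has the following properties.*

1. *Each side of each equation is a sum of one or two unknowns, possibly repeated. Each unknown has between one and four occurrences in the system.*
2. *There is a real solution with all entries positive.*
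3. *Every integer vector $(q,s)$ with $\mathrm{err}(q,s)\le\delta N$ satisfies $|q_1|\le\mathrm{err}(q,s)/\delta$ or $|q_1|\ge2^{N/4}-N$.*

*Proof:* There is a constant $\eta\in(0,1]$ such that, for all large even $N$, some cubic graph on $[N]$ has at least $\eta|U|$ edges leaving each set $U$ with $|U|\le N/2$ [1]. Put $\delta=\eta/50$.

Call a residue $\theta$ modulo $2^N$ *bad* if

$$\theta m\equiv\sum_{i=1}^N2^{i-1}\rho_i\pmod{2^N} \tag{4}$$

for some integer $m$ with $1\le|m|\le2^{N/4}$ and some $\rho\in\mathbb Z^N$ with $\|\rho\|_1\le N/50$. With $j=\lfloor N/50\rfloor$, the number of such $\rho$ is at most $\binom{2N+j}{j}\le(101e)^{N/50}<2^{N/4}$. For given $m$ and $\rho$, congruence (4) has at most $|m|$ solutions. So there are at most $2^{3N/4+1}<2^{N-1}$ bad residues.

Choose an odd $\theta=\sum_{i=1}^N2^{i-1}\theta_i$ that is not bad, where $\theta_i\in\{0,1\}$. The system is

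$$q_i=q_j\quad(ij\text{ an edge of the cubic graph}),\qquad s_{i-1}+\theta_iq_i=s_i+s_i\quad(i\in[N]),$$

where $s_0=0$ and zero terms are omitted. Since $\theta_1=1$, property 1 holds, and taking $q=\mathbf 1$ gives property 2.

For property 3, let $m$ be an integer median of the $q_i$. For each half-integer threshold, at most $N/2$ of the $q_i$ are separated from $m$ by it. Applying expansion to these sets and summing gives $\eta\sum_i|q_i-m|\le\sum_{ij}|q_i-q_j|$. Put $\rho_i=s_{i-1}+\theta_im-2s_i$. Then both $\|\rho\|_1$ and $|q_1-m|$ are at most $\mathrm{err}(q,s)/\eta\le N/50$. Also $\sum_i2^{i-1}\rho_i=\theta m-2^Ns_N$, so (4) holds. Therefore $m=0$ or $|m|>2^{N/4}$, which gives the two alternatives. □

The second ingredient comes from $R$. Let $H$ be a graph with the fewest vertices such that $R(H)\ne\mathrm{STAB}(H)$. Let $ay\le b$ be a facet of $\mathrm{STAB}(H)$ violated by a point of $R(H)$. It is non-trivial, so $a\ge0$, and there is an edge $rv$ with $a_v>0$. The facet lies in neither of the hyperplanes $y_r+y_v=1$ and $y_r=0$. So it contains stable sets $S^0$ and $S^1$ with

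$$r,v\notin S^0,\qquad r\in S^1,\quad v\notin S^1 .$$

Let $p^*$ be in the relative interior of the facet. Since $R(H)$ contains a pyramid over the facet on its violated side, there is $\varepsilon_0>0$ such that

$$p^*+\varepsilon e_v\in R(H)\qquad\text{for }0\le\varepsilon\le\varepsilon_0. \tag{5}$$

On the other hand,

$$ay\le b\qquad\text{for all }y\in R(H)\text{ with }y_r\in\{0,1\}. \tag{6}$$

Indeed, by the minimality of $H$, the restriction of $y$ to $H-r$ is a convex combination of stable sets. If $y_r=1$, these sets avoid the neighbors of $r$, and $r$ can be added to each.

We now combine the ingredients. For an unknown $j$ of the system, let $O(j)$ be its set of occurrences. Introduce Boolean variables $z$; $g_u,y^0_u,y^1_u$ for $u\in V(H)$; and $\xi_o$ for every occurrence $o$. Consider the following clauses.

| | Type 0 | Type 1 |
|---|---|---|
| (a) | $z\vee\neg y^0_r$ | $\neg z\vee y^1_r$ |
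| (b) | $z\vee\neg g_u\vee y^0_u$ | $\neg z\vee\neg g_u\vee y^1_u$ |
| (c) | $z\vee\neg g_v\vee y^0_v\vee\bigvee_{o\in O(q_1)}\xi_o$ | $\neg z\vee\neg g_v\vee y^1_v$ |
| (d) | $z\vee\bigvee_{o\in O(j)}\xi_o$ | $\neg z\vee\xi_o\vee\xi_{o'}$ |

In row (b), $u$ ranges over $V(H)\setminus\{v\}$. In row (d), $j$ ranges over the unknowns other than $q_1$, and $\{o,o'\}$ over the pairs of occurrences on opposite sides of one equation. We call the first literal of a clause its *guard*.

The graph $G$ is a variant of the usual reduction from satisfiability.

- Each variable gives two vertices, its two literals, joined by a *marked* edge.
- The vertices $y^0_u$ carry a copy of $H$, and so do the vertices $y^1_u$.
- A clause $\ell_0\vee\dots\vee\ell_l$, where $1\le l\le6$, gives *selector* vertices $f_0,\dots,f_l$. The selector $f_i$ is adjacent to the negation of $\ell_i$.
- For the same clause, put $h_0=f_0$. For $1\le i<l$, add vertices $h_i,h_i'$, a marked triangle $\{h_{i-1},f_i,h'_i\}$ and a marked edge $\{h'_i,h_i\}$. Finally add a marked edge $\{h_{l-1},f_l\}$.

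For $N\ge|V(H)|$, the graph has at most $C_0N$ vertices, where $C_0$ is an absolute constant. We use the name of a vertex for its coordinate as well.

Let $A$ be the affine space in which every marked edge and triangle has sum $1$. On $A$, complementary literals have sum $1$, and every clause satisfies

$$h_i=1-h_i'=f_0+\dots+f_i,\qquad f_0+\dots+f_l=1 .$$

So the Boolean variables and the non-guard selectors are free coordinates of $A$. The other coordinates are affine functions of them with integer coefficients. A truth assignment in which $y^0$ and $y^1$ are stable, together with one selected true literal in each clause, defines a stable set of $G$ in $A$.

Let $\lambda$ be a positive solution of the system, scaled so that $\lambda_{q_1}=a_v$. Write $\lambda_o=\lambda_j$ for $o\in O(j)$. Put $\Lambda_0=\sum_{j\ne q_1}\lambda_j$, and let $\Lambda_1$ be the sum of the left-hand sides of all equations at $\lambda$. Our cut is

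$$\sum_o\lambda_o\xi_o+b-ag\ \ge\ (1-z)\Lambda_0+z\Lambda_1. \tag{7}$$

**Lemma 8.** *Inequality (7) holds on $A\cap L(R(G))$.*

*Proof:* By (3) and (F1), all triangle inequalities are valid for $R(G)$. Hence $A\cap R(G)$ is a face of $R(G)$, and it suffices to consider its points with $z\in\{0,1\}$. The edges at the selectors give $f_i\le\ell_i$, so the literals of each clause have sum at least $1$. Also $y^0,y^1\in R(H)$.

Let $z=0$. Clause (a) of type 0 gives $y^0_r=0$, so $ay^0\le b$ by (6). Clauses (b) and (c) then give $ag\le b+a_v\sum_{o\in O(q_1)}\xi_o$. Clauses (d) give $\sum_{o\notin O(q_1)}\lambda_o\xi_o\ge\Lambda_0$. Together these imply (7).

Let $z=1$. Clauses (a)–(c) of type 1 give $y^1_r=1$ and $ag\le ay^1\le b$. In each equation, clauses (d) show that the smallest $\xi_o$ on the left and the smallest on the right have sum at least $1$. Both sides have the same $\lambda$-weight, so $\sum_o\lambda_o\xi_o\ge\Lambda_1$. □

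To find points of $R(G)$ that violate (7), we collapse the whole construction onto $H$.

**Lemma 9.** *There is a substitution $\psi$ from $H$ to $G$, with values in $A$, such that (7) has slack $b-ap$ at $\psi(p)$. Moreover, the vector $d=\psi(p+e_v)-\psi(p)$ has entry $1$ at $g_v,y^0_v,y^1_v$, entry $\pm1$ at four selectors of the clauses (c), and entry $0$ at all other free coordinates.*

*Proof:* Let $\xi^0$ be the indicator of a set containing one occurrence of each unknown other than $q_1$, and none of $q_1$. Let $\xi^1$ be the indicator of the occurrences on left-hand sides. Define

$$z=p_r,\qquad g=y^0=y^1=p,\qquad \xi=(1-p_r)\xi^0+p_r\xi^1 .$$

In each clause (b) or (c), give the selectors of $\neg g_u$ and $y^i_u$ the values $1-p_u$ and $p_u$, where $u=v$ in (c). In each clause (a) or (d) of type $i$, give the guard's selector the value of the guard. Give the complementary value to the selector of the other literal in (a), and to the selector of the unique $\xi_o$ with $\xi^i_o=1$ in (d). Set all other selectors to zero, and complete the point in $A$.

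Each clause has two non-zero selectors, of the form $p_u$ and $1-p_u$. So all coordinates, including $h_i$ and $h_i'$, have the required form. If $p$ is a stable set, each clause selects a true literal, so $\psi(p)$ is stable. The slack is as claimed because $\sum_o\lambda_o\xi_o^i=\Lambda_i$. The description of $d$ follows from $v\neq r$. □

## 5 The Chvátal closure

We now choose a point on the boundary of (7), and show that Chvátal cuts are slow to remove the segment leaving it in direction $d$.

Define a random stable set $X$ as follows. Choose $z=i\in\{0,1\}$ uniformly and set $y^i=\chi^{S^i}$. For $u\ne v$, set $g_u=y^i_u$ and $y^{1-i}_u=0$. If $i=1$, also set $g_v=0$. The remaining variables are divided into *blocks*, each with at most five admissible values.

- For either $i$, the variable $y_v^{1-i}$ is a block, with values $0$ and $1$.
- For $i=0$, each unknown $j\neq q_1$ gives a block $(\xi_o)_{o\in O(j)}$, whose values are the unit vectors.
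- For $i=0$, the unknown $q_1$ gives the block formed by $g_v$ and $(\xi_o)_{o\in O(q_1)}$. Either all its entries are $0$, or $g_v=1$ and exactly one $\xi_o$ is $1$.
- For $i=1$, the occurrences in each equation form a block, whose values are the indicators of the two sides.

Choose the values of the blocks independently and uniformly. Every outcome satisfies all clauses, and satisfies (7) with equality. In clauses (a) and (b), select the first true literal; this choice depends only on $z$. In clauses (c) and (d), select a true literal independently and uniformly.

Put

$$x^*=\tfrac12\bigl(\mathbb E X+\psi(p^*)\bigr)\in\mathrm{STAB}(G),\qquad x(\varepsilon)=x^*+\varepsilon d .$$

Then $x(\varepsilon)=\frac12(\mathbb EX+\psi(p^*+2\varepsilon e_v))$. This point lies in $A$ and violates (7) by $\varepsilon a_v$. So (5) and Lemmas 1 and 8 give

$$x(\varepsilon)\in R(G)\setminus L(R(G))\qquad\text{for }0<\varepsilon\le\varepsilon_0/2. \tag{8}$$

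For $w\in\mathbb Z^{V(G)}$, let $\sigma(w)=\max_{x\in\mathrm{STAB}(G)}wx-wx^*\ge0$. The next lemma turns a vector with small $\sigma(w)$ into an approximate solution of the system. Let $C=10^5$.

**Lemma 10.** *For every $w\in\mathbb Z^{V(G)}$ there is an integer vector $(q,s)$ with*

$$\mathrm{err}(q,s)+|wd+q_1|\le C\sigma(w).$$

*Proof:* Express $wx$ on $A$ in the free coordinates, with integer coefficients $\omega(\cdot)$. The guard selectors have coefficient $0$. Let $\Omega$ be the sum of $|\omega(f)|$ over the selectors of the clauses (c) and (d). The *range* of a block is the difference between the largest and smallest $\omega$-weight of its admissible values. Let $\Gamma$ be the sum of all ranges, over both values of $z$. Finally let

$$\mu=\max_{x\in\mathrm{STAB}(G)}wx-\mathbb E[wX].$$

As $\psi(p^*)\in\mathrm{STAB}(G)$, we have $\mu\le2\sigma(w)$. We bound $\Omega$ and $\Gamma$ by modifying $X$ into another stable set, which can gain at most $\mu$ in expectation. We use the fact that the maximum of at most $l$ numbers exceeds their mean by at least $(\max-\min)/l$.

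First keep the truth assignment. In each clause (c) or (d) with a true guard, replace the random selection by the best one. There are at most seven options, one of weight $0$. So the expected gain in this clause is at least $\frac1{42}\sum|\omega(f)|$, summed over the selectors of its true literals. By the list of blocks, the guard and any given other literal of such a clause are both true with probability at least $1/10$. Hence $\Omega\le420\mu$.

Next keep only $z$. Give each block its best value, and select any true literals in the clauses (c) and (d). The Boolean variables gain at least $\Gamma/10$ in expectation, and the selectors lose at most $\Omega$. Hence $\Gamma\le10(\mu+\Omega)\le4210\mu$.

Set $q_1=-\omega(g_v)$. Give each other unknown $j$ the value $\omega(\xi_o)$ for one fixed $o\in O(j)$. For every occurrence $o$, the number $\omega(\xi_o)$ differs from the value of its unknown by at most the range of that unknown's block. In every equation, the sums of $\omega(\xi_o)$ over the two sides differ by the range of the equation's block. Each unknown occurs at most four times, so $\mathrm{err}(q,s)\le4\Gamma$. By Lemma 9,

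$$|wd+q_1|\le|\omega(y^0_v)|+|\omega(y^1_v)|+\Omega\le\Gamma+\Omega .$$

The total is at most $5\Gamma+\Omega\le21470\mu\le C\sigma(w)$. □

The remaining argument follows the strategy of [12]. Put $M=\delta N/C$.

**Lemma 11.** *Let $N$ be large, and let $2^{-N/8}\le\varepsilon\le\delta/C$. If a compact convex set $K$ contains $\mathrm{STAB}(G)$ and $x(\varepsilon)$, then $\mathrm{Ch}(K)$ contains $x'=x((1-1/M)\varepsilon)$.*

*Proof:* By convexity, $x'\in K$. Let $w$ be integral. If $\varepsilon\,wd\le\sigma(w)$, then $wx'$ is at most the maximum of $wx$ over $\mathrm{STAB}(G)$, which is an integer not exceeding $\max_Kwx$. If $\varepsilon\,wd\ge M$, then $wx'\le wx(\varepsilon)-1$. In both cases $wx'\le\lfloor\max_Kwx\rfloor$.

It remains to exclude $\sigma(w)<\varepsilon\,wd<M$. In this case, the vector $(q,s)$ of Lemma 10 has $\mathrm{err}(q,s)+|wd+q_1|\le\delta N$, so Lemma 7 applies. If $|q_1|\le\mathrm{err}(q,s)/\delta$, then

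$$wd\le|wd+q_1|+\mathrm{err}(q,s)/\delta\le C\sigma(w)/\delta ,$$

and so $\varepsilon\,wd\le\sigma(w)$. Otherwise $|q_1|\ge2^{N/4}-N$. As $wd>0$, this gives

$$\varepsilon\,wd\ge2^{-N/8}(2^{N/4}-2N)>M$$

for large $N$. Both alternatives are contradictions. □

*Proof of Theorem 2:* By Lemma 2, assumption (3) holds. Put $\varepsilon_1=\min(\varepsilon_0/2,\delta/C)$, and let $N$ be the largest even integer with $C_0N\le n$. For $n\ge n_0(R)$, the preceding lemmas apply, $G$ has at most $n$ vertices, $M\ge2$ and $\varepsilon_1\ge2^{-N/16}$. For every $t\le MN/32$,

$$\varepsilon_1(1-1/M)^t\ge\varepsilon_14^{-t/M}\ge2^{-N/8}.$$

By (8), Lemma 11 and induction, $\mathrm{Ch}^t(R(G))$ contains $x(\varepsilon_1(1-1/M)^t)$. By (8), this point is not in $L(R(G))$. Finally, $MN/32=\delta N^2/(32C)\ge\kappa n^2$ for an absolute constant $\kappa>0$. □

We can now prove Theorem 1 in a slightly stronger form.

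**Theorem 3.** *For a formulation $R$, the following are equivalent.*

1. *$R=\mathrm{FRAC}$ or $R=\mathrm{STAB}$.*
2. *$Z(R(G))=\mathrm{Ch}(R(G))=\mathrm{Sp}(R(G))$ for all $G$.*
3. *$Z(R(G))\subseteq L(R(G))$ for all $G$.*

*Proof:* Statement 2 is clear for STAB. For FRAC and graphs without isolated vertices, [2, Theorem 1] states that the $\{0,1/2\}$-closure of the edge system equals the split closure, and $Z$ and $\mathrm{Ch}$ lie between these two sets. For other graphs, add a vertex of value $0$ adjacent to all vertices, and apply (F2) and (F1) to the formulations $Z(\mathrm{FRAC})$ and $\mathrm{Sp}(\mathrm{FRAC})$. So 1 implies 2. Clearly 2 implies 3.

Assume 3. If $R(K_3)\neq\mathrm{STAB}(K_3)$, then $R=\mathrm{FRAC}$ by Lemma 6. Otherwise $R$ implies the triangle facet. Since $\mathrm{Ch}(R(G))\subseteq L(R(G))$ for all $G$, Theorem 2 forces $R=\mathrm{STAB}$. □

The equality $Z=\mathrm{Ch}$ alone does not characterize the two formulations. It holds for every half-integral polytope. An example is the convex hull of the half-integral points of the clique formulation, which is a formulation that differs from FRAC on $K_3$ and from STAB on $C_5$. The equality $\mathrm{Ch}=\mathrm{Sp}$ alone forces $R=\mathrm{STAB}$ when $R$ implies a non-trivial facet, by Theorem 2. We do not know whether it forces $R=\mathrm{FRAC}$ when $R$ implies none.

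Theorem 2 also shows that the result of [2] is confined to the first round. The formulation $\mathrm{Ch}(\mathrm{FRAC})=\mathrm{Sp}(\mathrm{FRAC})$ implies the triangle inequality and contains $\frac13\mathbf 1$ for $K_4$. This gives the following.

**Corollary 1.** *For every large $n$, there is a graph with at most $n$ vertices on which $\Omega(n^2)$ Chvátal rounds, starting from the edge formulation, are needed to imply its second split closure.*
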